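# Competitive Equilibria in Meshed AC Electricity Markets: A Dichotomy in the X/R Ratio, the Angle Limit and the Voltage Band

Claude

*Autonomous unpublished manuscript*

**Abstract.** Positive prices, or the freedom to over-satisfy loads, make optimal power flow tractable on radial networks and, under a quadratic approximation of line flows, on meshed ones. We determine when this remains true on all meshed networks under the exact AC equations. We consider real-power markets with convex costs, unconstrained reactive power and load over-satisfaction, on lossy networks with a common X/R ratio, angle limit and voltage band. If the lines are purely resistive, or if voltage magnitudes are fixed and the angle limit is at most arctan(R/X), then dispatch is a convex problem and every strictly feasible market has a competitive equilibrium. In every other case, deciding whether an equilibrium exists is NP-hard and coNP-hard, and approximating the optimal cost within some constant factor is NP-hard. This holds with constant positive marginal costs and no congested line. When X > 0 and magnitudes may vary, it holds for arbitrarily small angle limits, arbitrarily narrow bands and arbitrarily close marginal costs.

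## I. INTRODUCTION

Deregulated electricity markets rely on locational marginal prices (LMPs) to coordinate generation companies (GenCos), distribution companies (DistCos) and transmission companies (TransCos). The aim is a *competitive equilibrium*: a feasible dispatch, together with prices at which no participant wants to deviate [2]. Because the AC power flow equations are nonconvex, such an equilibrium may fail to exist or be hard to find.

Miehling and Teneketzis [1] avoid this difficulty in two steps. They fix voltage magnitudes and expand the line flows to second order in the angles. They then assume that the prices at the two ends of each line have a positive sum. The total transmission surplus is then concave on every topology. This suggests that positive prices and small angles should also suffice under the exact equations.

A large literature points the same way. With load over-satisfaction or suitable conditions on prices, the duality gap vanishes on resistive networks [3], [4], on radial networks, and on meshed networks with enough controllable phase shifters [5], [6], [7]. On radial networks with fixed magnitudes, an angle limit below arctan(X/R) suffices [8]. Some meshed networks with short cycles are treated in [9]. Low [10] identifies general meshed AC networks as the open case; [11] gives a recent account.

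On the negative side, examples with a duality gap appear in [9], [12]. Bienstock and Verma [13] prove strong NP-hardness using lossless lines with binding limits. Lehmann, Grastien and Van Hentenryck [14] prove NP-hardness on trees using exact real and reactive demands. Optimizing an arbitrary Hermitian form over unit phasors is also NP-hard [15], but the forms generated by passive lines and positive prices are very special. To our knowledge, hardness was not known for uncongested networks with positive prices and over-satisfaction.

We make two contributions.

**1)** *A classification.* For each X/R ratio, angle limit and voltage band, we decide whether all strictly feasible markets with over-satisfaction have an equilibrium. When they do, dispatch is convex. When they do not, both existence and approximation are NP-hard. For fixed magnitudes we also obtain the sharp AC form of the price condition of [1].

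**2)** *Hardness under favorable conditions.* If X > 0 and magnitudes can vary at all, hardness persists with nearly equal positive prices, tiny line angles, nearly equal magnitudes and no line congestion, all at once. In this case, computing the optimal cost is NP-hard even on planar networks of degree three.

The key observation is that a sawtooth of positive prices along a path acts as a *fixed* phase shifter of any desired angle. With such paths we build a network that has two symmetric optimal operating points, and we use copies of it to encode Max-Cut.

## II. ENERGY MARKET MODEL

A network is a connected graph with buses $\mathcal N$, lines $\mathcal E$ and a reference bus $0$. Line $\{n,m\}$ has conductance $G_{nm}>0$ and susceptance $\chi G_{nm}$, where $\chi=X/R$. A *state* $x$ gives each bus a magnitude $V_n$ and a real angle $\theta_n$, with $\theta_0=0$. We write $U_n=V_ne^{i\theta_n}$ and $\theta_{nm}=\theta_n-\theta_m$.

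***Assumption 1** (exact flows):* The real power sent from $n$ toward $m$ is
$$P_{nm}=G_{nm}\big(V_n^2-V_nV_m\cos\theta_{nm}+\chi V_nV_m\sin\theta_{nm}\big),\tag{1}$$
and the injection at $n$ is $P_n=\sum_mP_{nm}$. There are no shunts or phase-shifting devices. Reactive power is unconstrained and unpriced.

***Assumption 2** (operating standard):* A *standard* $(\chi,\bar\theta,\underline V)$ is fixed, with $\chi\ge0$ rational, $0<\bar\theta<\pi/2$ and $0<\underline V\le1$. It is not part of the input. A state is *admissible* if $|\theta_{nm}|\le\bar\theta$ on every line and $\underline V\le V_n\le1$ at every bus. It is *uncongested* if, in addition, all angle limits hold strictly and, when $\underline V<1$, all lower voltage limits hold strictly. Upper voltage limits may bind.

***Assumption 3** (convex participants):* The GenCos and DistCos at bus $n$ have an inelastic load $s_n$ and a net elastic supply $p_n\in[\underline p_n,\bar p_n]$. Their cost, net of utility, is a continuous convex function $c_n(p_n)$.

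***Assumption 4** (price-taking):* All participants take prices as given. The TransCos maximize their joint surplus.

## III. MAXIMIZING SOCIAL WELFARE

Welfare is maximized by solving
$$\min_{p,x}\ \sum_nc_n(p_n)\quad\text{s.t.}\quad p_n-s_n\ge P_n(x),\quad \underline p_n\le p_n\le\bar p_n,\quad x\text{ admissible}.\tag{P}$$
The balance inequality permits over-satisfaction. We speak of *exact balance* when it is replaced by equality. A market is *strictly feasible* if some admissible state has $P_n<\bar p_n-s_n$ for all $n$.

Our hard instances have simple participants. Let $d_n=(2+\chi)\sum_mG_{nm}$, so that $|P_n|\le d_n$. In a *linear market*, bus $n$ has load $2d_n$ and one generator with range $[0,4d_n]$ and constant marginal cost $\lambda_n>0$. For any state, the cheapest dispatch is $p_n=s_n+P_n\in[d_n,3d_n]$, so no generator limit binds. Up to a known constant, (P) then minimizes the *network cost*
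$$E(x)=\sum_n\lambda_nP_n(x).$$

## IV. SURPLUSES & COMPETITIVE EQUILIBRIA

### A. The Transmission Surplus

At prices $\lambda$, the merchandizing surplus of the TransCos is $-E(x)$. By (1), line $\{n,m\}$ contributes
$$G_{nm}\big[\lambda_nV_n^2+\lambda_mV_m^2-A_{nm}V_nV_m\cos(\theta_{nm}-\varphi_{nm})\big]\tag{2}$$
to $E$, where
$$A_{nm}e^{i\varphi_{nm}}=\lambda_n+\lambda_m+i\chi(\lambda_m-\lambda_n).$$
For positive prices, the *preferred angle* $\varphi_{nm}$ equals $\varphi(\ln\lambda_m-\ln\lambda_n)$, where
$$\varphi(y)=\arctan\big(\chi\tanh(y/2)\big).$$
If both prices are $1$, then (2) reduces to $G_{nm}|U_n-U_m|^2$.

### B. Competitive Equilibria

***Definition 1:*** A *competitive equilibrium* is a feasible point $(p,x)$ of (P), together with prices $\lambda$, such that:

1. each $p_n$ maximizes $\lambda_np_n-c_n(p_n)$ over its range;
2. $x$ minimizes $E$ over admissible states;
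3. $\lambda\ge0$, and $\lambda_n=0$ wherever the load is over-satisfied.

Under exact balance the third condition is dropped.

An equilibrium solves (P), since every feasible $(p',x')$ satisfies
$$\sum_n\big(c_n(p'_n)-c_n(p_n)\big)\ \ge\ \lambda^\top(p'-p)\ \ge\ E(x')-E(x)\ \ge\ 0.\tag{3}$$

***Definition 2:*** A standard is *convex* if $\chi=0$, or if $\underline V=1$ and $\chi\tan\bar\theta\le1$.

## V. CONSTRUCTION METHODOLOGY

Fix $\rho>1$. All prices in this section lie in $[1,\rho]$. We assume one of two cases:

- **(I)** $\underline V=1$ and $(\rho-1)\chi\tan\bar\theta>\rho+1$;
- **(II)** $\underline V<1$ and $\chi>0$.

A standard that is not convex satisfies (I) for large $\rho$, or (II) for every $\rho>1$.

We minimize network costs over a compact set $\Omega$. In case (I), $\Omega$ is the set of admissible states. In case (II), it is the larger set of all phasor vectors with $|U_n|\le1$ and $U_0\in[0,1]$. Such a vector is called uncongested if it comes from an uncongested state. In both cases the uncongested points form a relatively open subset of $\Omega$.

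### A. Three Components

***Lemma 1** (shifter):* Let $\eta>0$, $r\ge0$ and $\alpha\in\mathbb R$. There is a sequence $0=y_0,y_1,\dots,y_k=r$ in $[0,\max\{r,\eta\}]$, with $|y_j-y_{j-1}|\le\eta$ and $y_{k-1}=y_k$, such that $\sum_j\varphi(y_j-y_{j-1})=-\alpha$.

*Proof:* See Appendix A. ∎

A *shifter* is a path with prices $e^{y_j}$. When its lines are at their preferred angles, the angle at its end exceeds the angle at its start by $\alpha$. We fix $\eta$ with $\varphi(\eta)<\bar\theta$ and $e^\eta<\sqrt\rho$.

The second component is used only in case (II). Put $\kappa=1-\xi(1+i\chi)$, with $\xi>0$ so small that
$$\underline V<|\kappa|<1,\qquad|\arg\kappa|<\bar\theta,\qquad1<(1-2\xi)^{-1}<\sqrt\rho.$$
A *leaf* at bus $n$ is a new bus of price $\lambda'=\lambda_n/(1-2\xi)$, joined only to $n$.

***Lemma 2** (leaf):* A leaf with phasor $U'$, attached by a line of conductance $G$, contributes
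$$G\lambda'|U'-\kappa U_n|^2-DV_n^2,\qquad D=G\lambda'(1+\chi^2)\xi^2,$$
to $E$. When $U'=\kappa U_n$, its injection is a negative constant times $V_n^2$.

*Proof:* See Appendix B. ∎

The *strength* $D$ can be given any positive value by choosing $G$.

***Lemma 3** (repeller):* There is a two-terminal network with prices in $[1,\rho)$, whose first and second terminals have prices $\rho_0\ge1$ and $1$, with the following properties.

1. If the terminals have magnitude one and angle difference $\theta$ (first minus second), the network cost is at least $R(\theta)=C-A\cos(\theta-\varphi_0)$, for constants $C,A,\varphi_0$.
2. There is an angle $\alpha$ with $J:=-R''(\alpha)>0$.
3. For $\theta$ near $\alpha$, exactly one choice of the remaining phasors attains $R(\theta)$. It is uncongested, and its line angles between the terminals add up to $\theta$.

*Proof:* See Appendix C. ∎

### B. A Line of Negative Conductance

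Take two buses $+$ and $-$ of price $1$. An *arm* from $+$ to $-$ consists of a shifter starting at $+$, with $r=\ln\rho_0$ and angle gain $\alpha$, followed by a repeller ending at $-$. We install this arm and its mirror image from $-$ to $+$.

Give every shifter line conductance one. In case (II), also attach a leaf to every shifter bus, including both ends, and to the reference bus. These lines and leaves form the *stiff part*. A shifter line contributes
$$\tfrac12A_{nm}\big|U_ne^{-i\varphi_{nm}}-U_m\big|^2+\big(\lambda_n-\tfrac12A_{nm}\big)V_n^2+\big(\lambda_m-\tfrac12A_{nm}\big)V_m^2 .$$
In case (II), choose the leaves so strong that, apart from the squares here and in Lemma 2, the coefficient of $V_n^2$ is at most $-1$ at each bus that received one.

In both cases, the cost of the stiff part is a constant plus a function $E_0\ge0$. We have $E_0=0$ exactly when:

- every shifter line is at its preferred angle;
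- all shifter buses and the reference bus have magnitude one;
- every stiff leaf has $U'=\kappa U_n$.

Multiply all stiff conductances by a large number $M$.

Suppose that $E_0=0$, and put $t=\theta_+-\theta_-$. The two repellers see angle differences $\alpha+t$ and $\alpha-t$. Together they cost at least
$$R(\alpha+t)+R(\alpha-t)=2C+2J\cos t=\text{const}-J|U_+-U_-|^2.\tag{4}$$
Equality is attained when $|t|$ is small. The two arms therefore imitate a line of conductance $-J$.

### C. A Switch

For a small $a>0$, join each of $+$ and $-$ to the reference bus, also of price $1$, by a line of conductance $2J\cos a$. For unit phasors,
$$2\cos a\,\big(|U_+-1|^2+|U_--1|^2\big)-|U_+-U_-|^2=\text{const}+|U_++U_--2\cos a|^2.\tag{5}$$
The last square vanishes exactly when $\{U_+,U_-\}=\{e^{ia},e^{-ia}\}$. This leads to the following result.

***Lemma 4** (switch):* There is $a\in(0,\bar\theta/4)$ such that, for every $\tau\in(0,\sin a)$, there is a network with:

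- rational conductances and rational prices in $[1,\rho]$;
- buses $0,+,-$ of price $1$, and a further bus $q$;
- a symmetry that fixes $0$ and exchanges $+$ and $-$.

Moreover, with $E^*=\min_\Omega E$, there are $\gamma>0$ and a rational $h$ with the following property. Every point of $\Omega$ with $E\le E^*+\gamma$ is uncongested and has a *sign* $\sigma\in\{1,-1\}$ for which
$$|U_+-e^{i\sigma a}|<\tau,\qquad|U_--e^{-i\sigma a}|<\tau,\qquad\sigma(P_q-h)>0.\tag{6}$$

*Proof:* See Appendix D. ∎

The mirror image of such a point has the same cost and the same $U_0$. Since $\tau<\sin a$, it has the opposite sign.

## VI. ANALYSIS

### A. Convex Standards

The positive side is elementary, and the case $\chi=0$ is known [3], [4].

***Theorem 1:***

(a) Under a convex standard, (P) reduces to a convex program, and every strictly feasible market has a competitive equilibrium.

(b) If $\underline V=1$, the merchandizing surplus is concave on the admissible angles whenever every line satisfies
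$$\lambda_n+\lambda_m\ \ge\ \chi\,|\lambda_n-\lambda_m|\tan\bar\theta.\tag{7}$$

(c) Let $\underline V=1$, $\chi>0$ and $\tan\bar\theta\le\min\{\chi,1/\chi\}$. Under exact balance, an uncongested Karush–Kuhn–Tucker point with at least one positive price has all prices positive and is a competitive equilibrium.

*Proof:* (a) If $\underline V=1$ and $\chi\tan\bar\theta\le1$, the second derivative of (1) in the angle is $G_{nm}(\cos\theta_{nm}-\chi\sin\theta_{nm})\ge0$. If $\chi=0$, setting all angles to zero increases no $P_{nm}$. Then $P_{nm}=G_{nm}(v_n-\sqrt{v_nv_m})$, which is convex in the variables $v_n=V_n^2$.

Either way we obtain a convex program on a compact set. Strict feasibility is Slater's condition, so the Lagrangian has a saddle point with $\lambda\ge0$. This is an equilibrium. For $\chi=0$, nonzero angles cannot lower $E$ because $\lambda\ge0$.

(b) The second derivative of (2) is
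$$G_{nm}\big[(\lambda_n+\lambda_m)\cos\theta_{nm}+\chi(\lambda_m-\lambda_n)\sin\theta_{nm}\big],$$
which is nonnegative under (7).

(c) Let $Q=-\partial P/\partial\theta$. Its rows sum to zero, and for neighboring buses
$$Q_{nm}=G_{nm}(\chi\cos\theta_{nm}+\sin\theta_{nm})>0.$$
Thus $Q$ generates an irreducible Markov chain. Stationarity gives $\lambda^\top Q=0$, where the equation for the reference bus follows from the others. So $\lambda$ is a multiple of the stationary distribution, and hence is positive. Each $P_n$ is convex, so the stationary point minimizes $E$. ∎

As $\bar\theta\to0$, condition (7) becomes the edge-sum condition of [1], in its non-strict form.

### B. All Other Standards

***Theorem 2:*** Fix a standard and $\rho>1$ satisfying (I) or (II). Consider markets whose marginal costs are constants in $[1,\rho]$.

(a) For some $c>0$, it is NP-hard to approximate the optimal cost of a linear market within a factor $1+c$. Every linear market has an equilibrium with prices equal to the marginal costs.

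(b) Deciding whether a competitive equilibrium exists is NP-hard and coNP-hard, even for strictly feasible markets obtained from a linear market by lowering the capacities of two generators. Some of these markets have no equilibrium.

In all instances used, every optimal state is uncongested. Both statements also hold under exact balance.

*Proof:* Let $\omega(H)$ be the least number of edges that a bipartition of the graph $H$ leaves uncut. We use the following theorem of Berman and Karpinski [16]. There is $c_0\in(0,1/3)$ such that, given a graph $H$ with $\ell$ vertices, $b$ edges and all degrees in $\{1,2,3\}$, and an integer $k\in[0,b]$, it is NP-hard to distinguish
$$\omega(H)\le k-c_0\ell\quad\text{from}\quad\omega(H)\ge k+c_0\ell.\tag{8}$$

Put $\beta=4\sin^2a$. Fix a switch with $\tau<\min\{\sin a,\ \beta c_0/200\}$, and an integer $L\ge6/\gamma$. These choices do not depend on $H$. We first analyze networks of coupled switches and then derive (a) and (b).

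*Part (i): Coupled switches.* Let $\Gamma$ be a graph without isolated vertices. Each edge has a positive integer weight and a label, "equal" or "opposite". Let $W$ be the total weight and $\Delta_u$ the weighted degree of vertex $u$. For a sign vector $\sigma$, let $\nu(\sigma)$ be the total weight of the edges whose label it violates.

For each vertex $u$, take a copy of the switch with conductances multiplied by $L\Delta_u$. Identify all the reference buses. For an edge $uv$ of weight $w$, add two *coupling lines*, each of conductance $w/2$:

- for an "equal" edge, join $+_u$ to $+_v$ and $-_u$ to $-_v$;
- for an "opposite" edge, join $+_u$ to $-_v$ and $-_u$ to $+_v$.

Mirroring all copies at once is a symmetry of this network.

The two lines of an edge always cost between $0$ and $4w$ in total. If both copies have signs, (6) shows that this cost is within $8\tau w$ of $\beta w$ when the label is violated, and within $8\tau w$ of $0$ otherwise.

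For a set $Z$ of vertices, impose the *caps*
$$P_{q_u}\le L\Delta_uh\qquad(u\in Z).$$
Let $E_Z$ be the minimum network cost subject to these caps, with each copy ranging over its set $\Omega$ and no limits on the coupling lines. Placing a minimizer of the switch, or its mirror image, in each copy gives
$$E_Z\le2LWE^*+\beta\nu(\sigma)+8\tau W\tag{9}$$
for every $\sigma$ that equals $-1$ on $Z$. The same states show that $E_Z\le2LWE^*+4W$.

Now take a minimizer defining $E_Z$. Let $f$ be the least cost of one unscaled switch with $U_0$ fixed at this minimizer's value. Then $2LWf\le E_Z$, so $f\le E^*+2/L$. By Lemma 4 and symmetry, $f$ is attained at a point of sign $-1$, which obeys the cap.

Replacing copy $u$ by this point raises the coupling costs by at most $4\Delta_u$. By minimality, the unscaled cost of copy $u$ is therefore at most
$$f+4/L\le E^*+\gamma.$$
So every copy is uncongested and has a sign $\sigma_u$. By (6), $\sigma_u=-1$ on $Z$, and the caps hold strictly. Also
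$$E_Z\ge2LWE^*+\beta\nu(\sigma)-8\tau W.\tag{10}$$

Since $\tau<\sin a$, the buses $\pm_u$ have angles in $(-2a,2a)$. The coupling lines thus have angles of absolute value below $4a<\bar\theta$. Every minimizer is therefore admissible and uncongested. It follows that $E_Z$ is also the capped minimum over admissible states, and that every admissible minimizer is uncongested.

*Part (ii): Approximation.* Let $\Gamma=H$, with all edges "opposite" and of weight one. Form the linear market whose marginal costs are the prices of the construction. Since $W=b\le3\ell/2$, inequalities (9) and (10) give
$$\big|E_\varnothing-2LbE^*-\beta\,\omega(H)\big|\le12\tau\ell.$$
The two alternatives in (8) thus give optimal costs in ranges separated by at least $\beta c_0\ell$. A separating threshold can be computed from fixed rational approximations of the constants $E^*$ and $\beta$.

The optimal cost is positive and at most $3\rho\sum_nd_n=O(\ell)$. A sufficiently small constant relative error therefore decides (8). In any linear market, the marginal costs and a minimizer of $E$ form an equilibrium. This proves (a).

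*Part (iii): Existence.* Extend the graph of Part (ii) by two vertices $S$ and $T$, with these edges:

- an "equal" edge of weight $3$ from $S$ to each vertex of $H$;
- an "opposite" edge of weight $3$ from $T$ to each vertex of $H$;
- an "equal" edge $ST$ of weight $3\ell-b+k$.

Then $W\le11\ell$, so $16\tau W<\beta c_0\ell$.

If $\sigma_S=\sigma_T$, each vertex of $H$ violates exactly one of its two new edges. The least value of $\nu$ is then $3\ell+\omega(H)$.

If $\sigma_S\ne\sigma_T$, a vertex that disagrees with $S$ pays $6$ and saves at most $3$. It is then best for all vertices of $H$ to agree with $S$, and the least value of $\nu$ is $3\ell+k$.

Form the linear market, and lower the capacities at $q_S$ and $q_T$ so as to impose the caps for $Z=\{S,T\}$. By Part (i), this market is strictly feasible, and in every optimal dispatch all generators are strictly inside their ranges. By (3), an equilibrium is optimal, so its prices must equal the marginal costs. Hence an equilibrium exists if and only if $E_Z=E_\varnothing$.

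Suppose that $\omega(H)\le k-c_0\ell$. By (9) and (10), every uncapped minimizer has $\sigma_S=\sigma_T$. Either it or its mirror image obeys both caps, so an equilibrium exists.

Suppose that $\omega(H)\ge k+c_0\ell$. Then (9) and (10) give
$$E_Z-E_\varnothing\ge\beta c_0\ell-16\tau W>0,$$
so no equilibrium exists. This proves NP-hardness. Taking $H$ to be a triangle and $k=0$ gives a market without an equilibrium.

Reversing the labels of all edges at $T$ exchanges the two least values of $\nu$. It therefore exchanges the two answers, which proves coNP-hardness.

In all these markets the optimal dispatches balance exactly, and (3) also holds under exact balance. The same arguments therefore apply to that version. ∎

***Corollary 1:*** Every strictly feasible market under a given standard has a competitive equilibrium if and only if the standard is convex. For $\underline V=1$ and $\rho>1$, linear markets with marginal costs in $[1,\rho]$ are convex programs if $(\rho-1)\chi\tan\bar\theta\le\rho+1$, and are NP-hard to approximate within some constant factor otherwise.

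Strongly convex costs, as assumed in [1], do not restore existence. Take the linear market on a single switch and add $\mu p_n^2$ to each cost. For small $\mu>0$, every minimizer of the total cost over $\Omega$ has $E\le E^*+\gamma$. It and its mirror image are then both optimal and uncongested, with different outputs at $q$. Equality in (3) would make both outputs best responses to the equilibrium price at $q$, which strict convexity forbids.

### C. Planar Networks

The networks above have a reference bus of high degree and need not be planar. In case (II) both features can be removed, although we lose the constant relative gap.

***Theorem 3:*** In case (II), it is NP-hard to compute the optimal cost of a linear market within additive error $1$, even when:

- the network is planar, with maximum degree three;
- all marginal costs lie in $[1,\rho]$;
- all data are rationals with polynomially bounded numerators and denominators.

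In these instances some uncongested state is within $1$ of optimal.

*Proof:* We use a penalty estimate. Let $F_0\ge0$, and suppose that every point $x$ can be moved into $\{F_0=0\}$ while changing $F_1$ by at most $\Lambda\sqrt{F_0(x)}$. Completing the square gives
$$\min(MF_0+F_1)\ \ge\ \min_{F_0=0}F_1-\frac{\Lambda^2}{4M}.\tag{11}$$
In each of the four steps below, $\Lambda$ is polynomial in the size of $H$. A new polynomial value of $M$ then makes the loss at most $1/8$. In the first two steps we allow lines of either sign, with cost $G|U_n-U_m|^2$, and we require unit magnitudes unless stated otherwise.

*Step 1.* For each vertex $u$ of $H$, take the triangle on $0,+_u,-_u$ with the conductances in (5), multiplied by $M$. For each edge $uv$, join $+_u$ to $-_v$ with conductance $10/\beta$.

The two zeros of $U_++U_--2\cos a$ on the torus are nondegenerate. By compactness, the distance to the nearest zero is at most a constant times the modulus of this expression. So (11) applies, and the constrained minimum is a constant plus $10\,\omega(H)$.

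*Step 2.* Draw this network in the plane with polynomially many simple crossings. Subdivide the lines so that each crossing involves two short pieces that have no other crossing. On each original line, keep the original conductance on one uncrossed piece, and give all other pieces conductance $M$. Estimate (11) applies, by moving each new bus to the original endpoint to which it is tied.

Consider a crossing whose four ends are $U_1,\dots,U_4$ in cyclic order. We have the star–mesh identity
$$|U_1-U_3|^2+|U_2-U_4|^2=\min_{|U|\le1}4\sum_{j=1}^4|U-U_j|^2-\sum_{j=1}^4|U_j-U_{j+1}|^2,$$
where $U_5=U_1$. So we may replace the crossing by a planar wheel with negative rim lines and a center of unrestricted magnitude in $[0,1]$.

*Step 3.* Replace each negative line by the two arms of Section V-B, scaling the repellers to match its conductance. Enforce every unit-magnitude requirement with a stiff leaf. Planarity is preserved.

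Any state can be moved into $\{E_0=0\}$ by normalizing the old unit-magnitude buses and then resetting the shifters and stiff leaves. Each phasor moves by $O(\sqrt{E_0})$, so (11) applies. By (4), the cost on $\{E_0=0\}$ is at least the cost in Step 2, up to a constant.

*Step 4.* Split each bus into a path of buses of the same price, joined by lines of conductance $M$. Distribute its lines in cyclic order so that all degrees are at most three. Planarity is preserved, and (11) applies once more.

It follows that every state with magnitudes at most one costs at least $K+10\,\omega(H)-1/2$, for an explicit number $K$.

Conversely, a maximum cut gives a state in which all penalties vanish. The buses of Step 2 take values in $\{1,e^{ia},e^{-ia}\}$, and the wheel centers take midpoints of these values. For sufficiently small $a$, equality holds in (4) and the resulting state is uncongested. Its cost is exactly $K+10\,\omega(H)$.

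The angle $\alpha$ may vary in an open interval, so the shifter steps can be chosen rational, as can $\xi$ and $a$. All data, and $K$, are then computable to inverse polynomial precision in polynomial time. Round the data so that the network cost changes by at most $1/8$ at every state. An estimate of the optimum within $1$ now determines $\omega(H)$, and the state above is within $3/4$ of optimal. ∎

## VII. NUMERICAL EXAMPLE

Take $X/R=10$ and fixed magnitudes. The radial condition of [8] permits line angles up to about $84.3^\circ$. By Corollary 1, equilibria are guaranteed on all meshed networks only up to $\arctan(1/10)\approx5.7^\circ$.

With $\bar\theta=30^\circ$, linear markets are convex when the ratio of marginal costs is at most
$$\frac{10\tan30^\circ+1}{10\tan30^\circ-1}\approx1.42,$$
and are NP-hard for any larger bound on that ratio.

To see what the quadratic approximation misses, let a line of unit conductance carry power at an angle of $25^\circ$ from a bus of price $2$ to a bus of price $1$. The approximation gives its network cost a second derivative of $3$. The exact value is $3\cos25^\circ-10\sin25^\circ\approx-1.51$.

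## VIII. CONCLUSIONS & FUTURE WORK

For real-power markets with over-satisfaction, we have found exactly which combinations of X/R ratio, angle limit and voltage band guarantee a competitive equilibrium on every network. All other combinations are computationally hard, even without negative prices or line congestion.

These are worst-case results. The instances have a marginal generator at every bus and widely varying conductances, and the constant $c$ depends on the standard and on $\rho$. In case (II), upper voltage limits bind, and small line angles accumulate to about $120^\circ$ along long paths. An explanation of why real grids are often easy must therefore use further structure, such as bounded treewidth [17]. The best achievable approximation ratio remains open, as does the planar problem in case (I).

## APPENDIX

### A. Proof of Lemma 1

The function $\varphi$ is odd. Since $\chi>0$, it is strictly concave on $[0,\infty)$, being a composition of increasing strictly concave functions. Hence
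$$g(y)=2\varphi(y/2)-\varphi(y)$$
is continuous, vanishes at $0$, and is positive for $y>0$.

The sawtooth $0,\,y/2,\,y,\,0$ contributes $g(y)$ to the sum, and its reversal contributes $-g(y)$. By the intermediate value theorem, every real number equals $\pm jg(y)$ for some positive integer $j$ and some $y\in[0,\eta]$.

Take a nondecreasing sequence from $0$ to $r$ with steps at most $\eta$, and repeat its last term. Precede it by sawteeth that bring the total to $-\alpha$.

### B. Proof of Lemma 2

For the leaf line, $A_{nm}e^{-i\varphi_{nm}}=2\lambda'\kappa$, where $m$ denotes the leaf. So (2) equals
$$G\lambda'\big[(1-2\xi)V_n^2+|U'|^2-2\operatorname{Re}(\kappa U_n\overline{U'})\big].$$
Complete the square and use $|\kappa|^2=1-2\xi+(1+\chi^2)\xi^2$.

At $U'=\kappa U_n$, equation (1) gives the injection
$$GV_n^2\big(|\kappa|^2-\operatorname{Re}\kappa+\chi\operatorname{Im}\kappa\big)=-G(1+\chi^2)\,\xi(1-\xi)\,V_n^2.$$

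### C. Proof of Lemma 3

*Case (I).* By continuity, there are $\rho_0\in(1,\rho)$ and $\alpha\in(0,\bar\theta)$ with $(\rho_0-1)\chi\tan\alpha>\rho_0+1$. Take one line of unit conductance between prices $\rho_0$ and $1$. Its cost (2) has the required form, and
$$R''(\alpha)=(\rho_0+1)\cos\alpha-\chi(\rho_0-1)\sin\alpha<0.$$

*Case (II).* Put $\rho_0=1$. Choose $k\ge2$ with $\psi:=2\pi/(3k)<\bar\theta$. Take a path of $k$ unit lines, with all prices $1$ and phasors $z_0,\dots,z_k$. Attach to each interior bus a leaf of strength $D=2-2\cos\psi$. Apart from the nonnegative squares of the leaves, the cost is
$$\sum_{j=1}^k|z_j-z_{j-1}|^2-D\sum_{j=1}^{k-1}|z_j|^2 .$$

The least Dirichlet eigenvalue of the path is $2-2\cos(\pi/k)>D$. The cost is therefore a positive definite quadratic in the interior phasors, up to lower-order terms. Its unique unconstrained minimizer solves $z_{j-1}+z_{j+1}=2z_j\cos\psi$, so
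$$z_j=\frac{z_0\sin((k-j)\psi)+z_k\sin(j\psi)}{\sin k\psi}.$$
Each leaf then takes $\kappa$ times its neighbor's phasor.

The minimum equals $\bar z_0(z_0-z_1)+\bar z_k(z_k-z_{k-1})$. For $|z_0|=1$ and $z_k=z_0e^{-i\theta}$, this is
$$R(\theta)=C-\frac{2\sin\psi}{\sin k\psi}\cos\theta .$$

At $\theta=k\psi=2\pi/3$, the minimizer is $z_j=z_0e^{-ij\psi}$. Comparing with this case gives
$$|z_j|^2=1+\frac{2\sin((k-j)\psi)\sin(j\psi)}{\sin^2k\psi}\Big(\cos\theta+\frac12\Big).\tag{12}$$

Take $\alpha$ slightly larger than $2\pi/3$. Then $R''(\alpha)<0$. For $\theta$ near $\alpha$, equation (12) and continuity place all interior and leaf magnitudes in $(\underline V,1)$. The angles of the path lines are close to $\psi$. Their sum is continuous in $\theta$, is congruent to $\theta$ modulo $2\pi$, and equals $\theta$ at $2\pi/3$. Hence it equals $\theta$.

### D. Proof of Lemma 4

Choose $a\in(0,\bar\theta/4)$ so that property 3 of Lemma 3 holds for $|\theta-\alpha|\le2a$. We impose one more smallness condition below, which does not depend on $\tau$.

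Up to a constant, the network of Section V-C has cost $ME_0+E_1$, where $E_1$ is the cost of the repellers and the two lines to bus $0$. On $\{E_0=0\}$, equations (4) and (5) give
$$E_1\ge\text{const}+J|U_++U_--2\cos a|^2.$$
By Lemma 3, $E_1$ has exactly two minimizers $x^\sigma$ on this set, for $\sigma=\pm1$. They have $U_\pm=e^{\pm i\sigma a}$. Along each arm, the line angles add up to the difference of the angles at its ends. So the $x^\sigma$ have consistent real angles and are uncongested.

Let $x_M$ minimize $ME_0+E_1$ on $\Omega$. Then
$$ME_0(x_M)+E_1(x_M)\le E_1(x^\sigma).$$
By compactness, every limit point of $x_M$ as $M\to\infty$ is one of the $x^\sigma$. For large $M$, all minimizers are therefore uncongested and satisfy the first two inequalities of (6).

Next we choose $q$ in the arm that starts at $+$. We show that $P_q(x_M)\to\Pi(\alpha+2\sigma a)$ whenever $x_M\to x^\sigma$, for a function $\Pi$ with $\Pi'(\alpha)>0$.

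*Case (I).* Let $q$ be the end of the shifter. The last shifter line has price $\rho_0$ at both ends. Let $\delta$ be its angle measured from $q$, and let $\theta$ be the angle across the repeller. Stationarity in $\theta_q$ gives
$$2M\rho_0\sin\delta+R'(\theta)=0.$$
Thus $\delta=O(1/M)$, and (1) gives $P_q=\Pi(\theta)+O(1/M)$, where
$$\Pi(\theta)=1-\cos\theta+\chi\sin\theta-\frac{\chi R'(\theta)}{2\rho_0}.$$
Here $\Pi'(\alpha)=\sin\alpha+\chi\cos\alpha+\chi J/(2\rho_0)>0$.

*Case (II).* Let $q$ be a leaf of the repeller. Its line does not depend on $M$. By Lemma 2, we may take $\Pi$ to be a negative constant times (12). This has positive derivative at $\alpha$.

In both cases, take $a$ small enough that $\Pi(\alpha-2a)<\Pi(\alpha+2a)$. Choose a rational $h$ strictly between these values. Fix $M$ so large that every minimizer is uncongested and satisfies all of (6).

These conditions are open jointly in the state and the data. By compactness of $\Omega$, there is $\gamma>0$ such that they hold at every point within $\gamma$ of the minimum, for all data sufficiently close to the present data. Choose nearby rational data that preserve the symmetry, keep all prices in $[1,\rho]$, and leave the prices of $0,+,-$ equal to $1$.
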